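# A Short Proof of the Error Bound for Dirty Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A "dirty" statistical model has a parameter that is a sum of differently structured components. Yang and Ravikumar bounded the error of regularized M-estimators for such models. They assume a convex differentiable loss, decomposable norm penalties with large enough weights, and restricted strong convexity and structural incoherence with small enough tolerances. We give an elementary, self-contained proof of their theorem, with the same hypotheses and constants. The proof follows one number, the slack in the triangle inequality for the penalty at the true parameter and the error. Optimality bounds both the loss remainder and the tolerance terms by this number, and decomposability bounds the number itself. No cone of error directions or localization argument is needed.

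## 1 Introduction

When a model has more parameters than observations, estimation has to rely on structure such as sparsity or low rank. Often no single structure fits, but a sum of several does. Sparse plus low-rank matrices [1, 5] and sparse plus block-sparse regression coefficients [9] are standard examples. Yang and Ravikumar [15] treated such sums in general, and their main theorem is a deterministic error bound for any number of components.

Their proof extends the method of Negahban et al. [13]. It imports a deviation inequality for decomposable norms and uses it to confine the error to a cone-like set. It then shows that this set is star-shaped, so that it suffices to determine the sign of the objective increment on a sphere. Finally, it proves a joint curvature bound on the set and minimizes a multivariate quadratic over the sphere. We know of no other published proof of the general theorem. Meng et al. [12] apply it to graphical models, and Gu and Banerjee [8] study a different, constrained least-squares estimator.

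For a single penalty, it is well known that one can argue directly from the optimality inequality, without localization. This is done for the Lasso in [4], for more general norms in [3, 6, 14], and under curvature conditions with a tolerance in [11]. We borrow that starting point. These arguments still split the error into a model part and a perturbation part, and carry both parts through the estimates.

In this paper we replace the two parts by one scalar, the *triangle defect*

$$w=\tfrac12\big[\text{penalty of the truth}+\text{penalty of the error}-\text{penalty of the estimate}\big].$$

One line shows that the loss remainder is at most $3w/2$ and that the penalty of the error is at most $4w$. This line involves no subspaces. The defect is Lipschitz in the truth and in the error, and decomposability says exactly that it vanishes on a product of subspaces. This bounds $w$, and the theorem follows from a scalar quadratic inequality.

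The ingredients have close relatives in earlier work. The defect is a Gromov product [7]. The bound by $4w$ is a rewriting of the restricted error set of Banerjee et al. [2]. Our bound on $w$ plays the role of the deviation inequality of [13] and of van de Geer's triangle property [6, 14], and a similar combination of three norms occurs in the nullspace conditions of [10]. Our contribution is to run the whole proof through the defect, without any loss in the constants.

## 2 Problem Setup

Let $\Omega$ be a finite-dimensional real inner product space with induced norm $\|\cdot\|$, and let $I$ be a nonempty finite index set. Component $\alpha\in I$ lies in a linear subspace $\Omega_\alpha\subseteq\Omega$, usually $\Omega$ itself. The target is $\theta^*=\sum_\alpha\theta^*_\alpha$ with $\theta^*_\alpha\in\Omega_\alpha$. The data are fixed, and we omit them from the notation for the loss $\mathcal L:\Omega\to\mathbb R$.

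Given norms $\mathcal R_\alpha$ on $\Omega_\alpha$ and weights $\lambda_\alpha>0$, the estimator is $\hat\theta=\sum_\alpha\hat\theta_\alpha$, where the tuple $\hat{\boldsymbol\theta}=(\hat\theta_\alpha)_{\alpha\in I}$ solves

$$\min_{\boldsymbol\theta\in\prod_\alpha\Omega_\alpha}\ \mathcal L\Big(\sum_\alpha\theta_\alpha\Big)+P(\boldsymbol\theta),\qquad P(\boldsymbol\theta):=\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\theta_\alpha).\tag{1}$$

Bold letters denote tuples, and $P$ is a norm on tuples.

This also covers the formulation in [15] with the hybrid regularizer $\mathcal R(\theta;\lambda)=\inf\{P(\boldsymbol\theta):\sum_\alpha\theta_\alpha=\theta\}$. At a minimizer of $\mathcal L+\mathcal R(\cdot\,;\lambda)$ the infimum is attained, since the dimension is finite, and any tuple attaining it solves (1).

We write $\Pi_{\mathcal M}$ for the orthogonal projection onto a subspace $\mathcal M\subseteq\Omega_\alpha$, and take orthogonal complements within $\Omega_\alpha$. The dual norm and the subspace compatibility constant are

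$$\mathcal R_\alpha^*(z):=\sup_{u\in\Omega_\alpha,\ \mathcal R_\alpha(u)\le1}\langle z,u\rangle,\qquad \Psi_\alpha(\mathcal M):=\sup_{u\in\mathcal M,\ \|u\|\le1}\mathcal R_\alpha(u).$$

The loss remainder is

$$\delta\mathcal L(\Delta):=\mathcal L(\theta^*+\Delta)-\mathcal L(\theta^*)-\langle\nabla\mathcal L(\theta^*),\Delta\rangle.$$

## 3 Error Bounds for Convex M-estimators

We use the four conditions of [15], with curvature $\kappa_{\mathcal L}>0$ and tolerances $g_\alpha,h_\alpha\ge0$.

**(C1) Convexity.** $\mathcal L$ is a differentiable convex function.

**(C2) Decomposability.** For each $\alpha$ there are subspaces $\mathcal M_\alpha\subseteq\overline{\mathcal M}_\alpha\subseteq\Omega_\alpha$ such that

$$\mathcal R_\alpha(u+v)=\mathcal R_\alpha(u)+\mathcal R_\alpha(v)\qquad\text{for all }u\in\mathcal M_\alpha,\ v\in\overline{\mathcal M}_\alpha^\perp.$$

**(C3) Restricted strong convexity.** For each $\alpha$ and all $\Delta_\alpha\in\Omega_\alpha$,

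$$\delta\mathcal L(\Delta_\alpha)\ge\kappa_{\mathcal L}\|\Delta_\alpha\|^2-g_\alpha\mathcal R_\alpha^2(\Delta_\alpha).$$

**(C4) Structural incoherence.** For all tuples $(\Delta_\alpha)\in\prod_\alpha\Omega_\alpha$,

$$\Big|\mathcal L\Big(\theta^*+\sum_\alpha\Delta_\alpha\Big)+(|I|-1)\mathcal L(\theta^*)-\sum_\alpha\mathcal L(\theta^*+\Delta_\alpha)\Big|\le\frac{\kappa_{\mathcal L}}2\sum_\alpha\|\Delta_\alpha\|^2+\sum_\alpha h_\alpha\mathcal R_\alpha^2(\Delta_\alpha).$$

The bound involves the constants

$$\Phi:=\max_\alpha\lambda_\alpha\Psi_\alpha(\overline{\mathcal M}_\alpha),\qquad \bar g:=\max_\alpha\frac{\sqrt{g_\alpha+h_\alpha}}{\lambda_\alpha},\qquad \varepsilon_\alpha:=\lambda_\alpha\mathcal R_\alpha\big(\Pi_{\mathcal M_\alpha^\perp}\theta_\alpha^*\big),$$

$$\bar\kappa:=\frac{\kappa_{\mathcal L}}2-32\bar g^2|I|\Phi^2,\qquad \tau_{\mathcal L}:=\sum_\alpha\Big[32\bar g^2\varepsilon_\alpha^2+\frac{2\varepsilon_\alpha}{|I|}\Big].$$

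**Theorem 1** (Yang and Ravikumar [15])**.** *Assume (C1)–(C4), $\bar\kappa>0$, and $\lambda_\alpha\ge2\mathcal R_\alpha^*(\nabla\mathcal L(\theta^*))$ for every $\alpha$. Then every solution of (1) satisfies*

$$\|\hat\theta-\theta^*\|\le\sum_\alpha\|\hat\theta_\alpha-\theta_\alpha^*\|\le\frac{|I|}{\bar\kappa}\Big(\frac32\Phi+\sqrt{\bar\kappa\,\tau_{\mathcal L}}\Big).\tag{2}$$

This includes the componentwise bound, which is equation (17) in the appendix of [15]. The requirement $\bar\kappa>0$ is implicit in that bound. Appendices A and B below contain the entire proof.

**Remarks.**

**(R1)** The original proof uses four auxiliary results (Propositions 4 and 5 and Lemmas 1 and 2 of [15]) and an inequality cited from [13]. Ours invokes none of them. Beyond the hypotheses, it uses only the triangle and Cauchy–Schwarz inequalities, and it applies each of (C1)–(C4) once.

**(R2)** Optimality is used only to compare the objective at $\hat{\boldsymbol\theta}$ with its value at $\boldsymbol\theta^*=(\theta_\alpha^*)$. So (2) holds for every tuple whose objective is no larger than that of $\boldsymbol\theta^*$. In particular, it holds for minimizers under any side constraints that $\boldsymbol\theta^*$ satisfies.

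When every component lies in its model subspace, Theorem 1 gives the bound $3|I|\Phi/(\kappa_{\mathcal L}-64\bar g^2|I|\Phi^2)$, which diverges as $\bar\kappa\downarrow0$. The same inequalities remove this divergence.

**Proposition 1.** *Assume (C1)–(C4), and that $\lambda_\alpha\ge2\mathcal R_\alpha^*(\nabla\mathcal L(\theta^*))$ and $\theta_\alpha^*\in\mathcal M_\alpha$ for every $\alpha$. If $\kappa_{\mathcal L}>32\bar g^2|I|\Phi^2$, which is weaker than $\bar\kappa>0$, then every solution of (1) satisfies*

$$\sum_\alpha\|\hat\theta_\alpha-\theta_\alpha^*\|\le\frac{3|I|\Phi}{\kappa_{\mathcal L}-2\bar g^2|I|\Phi^2}\le\frac{16\,|I|\Phi}{5\,\kappa_{\mathcal L}}.$$

Appendix C proves this refinement, which is not needed for Theorem 1.

# Appendix

## A Properties of the Triangle Defect

For tuples $\mathbf x,\mathbf y$, define

$$W(\mathbf x,\mathbf y):=\tfrac12\big[P(\mathbf x)+P(\mathbf y)-P(\mathbf x+\mathbf y)\big].$$

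Since $|P(\mathbf x)-P(\mathbf x+\mathbf y)|\le P(\mathbf y)$, we have

$$0\le W(\mathbf x,\mathbf y)\le P(\mathbf y).\tag{3}$$

Each argument of $W$ appears in two of its three terms. Moving that argument by $\mathbf z$ changes each of those terms by at most $\frac12P(\mathbf z)$. Hence, for all tuples $\mathbf u,\mathbf v$,

$$W(\mathbf x,\mathbf y)\le W(\mathbf u,\mathbf v)+P(\mathbf x-\mathbf u)+P(\mathbf y-\mathbf v).\tag{4}$$

## B Proof of Theorem 1

Let $\boldsymbol\Delta:=\hat{\boldsymbol\theta}-\boldsymbol\theta^*$, and put

$$s:=\sum_\alpha\|\Delta_\alpha\|,\qquad r:=P(\boldsymbol\Delta),\qquad d:=\delta\mathcal L(\hat\theta-\theta^*),\qquad w:=W(\boldsymbol\theta^*,\boldsymbol\Delta).$$

The first inequality in (2) is the triangle inequality, so it remains to bound $s$.

**The error bounds the defect.** Take $u_\alpha=\Pi_{\mathcal M_\alpha}\theta_\alpha^*$ and $v_\alpha=\Pi_{\overline{\mathcal M}_\alpha^\perp}\Delta_\alpha$ in (4). By (C2), $W(\mathbf u,\mathbf v)=0$. Since orthogonal projections do not increase $\|\cdot\|$,

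$$w\le\sum_\alpha\varepsilon_\alpha+\sum_\alpha\lambda_\alpha\mathcal R_\alpha\big(\Pi_{\overline{\mathcal M}_\alpha}\Delta_\alpha\big)\le\sum_\alpha\varepsilon_\alpha+\Phi s.\tag{5}$$

**The defect bounds the error.** Optimality gives $\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le P(\boldsymbol\theta^*)-P(\hat{\boldsymbol\theta})=2w-r$. The choice of weights gives $-\sum_\alpha\langle\nabla\mathcal L(\theta^*),\Delta_\alpha\rangle\le r/2$. Adding these, and using (C1) for the lower bound, we get

$$0\le d\le2w-\frac r2.\tag{6}$$

Thus $r\le4w$. Also $d\le\frac32w$, because $w\le r$ by (3).

The expression inside the absolute value in (C4) equals $d-\sum_\alpha\delta\mathcal L(\Delta_\alpha)$, since the gradient terms cancel. Therefore

$$\frac{\kappa_{\mathcal L}s^2}{2|I|}\overset{(i)}\le\frac{\kappa_{\mathcal L}}2\sum_\alpha\|\Delta_\alpha\|^2\overset{(ii)}\le d+\sum_\alpha(g_\alpha+h_\alpha)\mathcal R_\alpha^2(\Delta_\alpha)\overset{(iii)}\le d+\bar g^2r^2\le\frac32w+16\bar g^2w^2.\tag{7}$$

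Here (i) is Cauchy–Schwarz, and (ii) adds (C3), summed over $\alpha$, to the lower bound in (C4). Step (iii) uses $g_\alpha+h_\alpha\le\bar g^2\lambda_\alpha^2$ and $\sum_\alpha\lambda_\alpha^2\mathcal R_\alpha^2(\Delta_\alpha)\le r^2$.

**Combining the two bounds.** Since $w\ge0$, (5) and Cauchy–Schwarz give $w^2\le2\Phi^2s^2+2|I|\sum_\alpha\varepsilon_\alpha^2$. Insert this and (5) into (7), and move the $s^2$ term to the left:

$$\frac{\bar\kappa}{|I|}s^2\le\frac32\Phi s+\sum_\alpha\Big[\frac32\varepsilon_\alpha+32\bar g^2|I|\varepsilon_\alpha^2\Big]\le\frac32\Phi s+|I|\tau_{\mathcal L}.$$

This says $s(s-a)\le b^2$, where $a=3|I|\Phi/(2\bar\kappa)$ and $b=|I|\sqrt{\tau_{\mathcal L}/\bar\kappa}$. If $s>a+b$, both factors on the left would exceed $b$. Hence $s\le a+b$, which is (2). ∎

## C Proof of Proposition 1

Inequalities (5)–(7) did not use $\bar\kappa>0$. Now every $\varepsilon_\alpha$ vanishes, so $w\le\Phi s$. By (6), $d+\bar g^2r^2\le2w-r/2+\bar g^2r^2$. The right side is convex in $r$, and $r\in[w,4w]$, so it is at most the larger of its two endpoint values. Then (7) gives

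$$\frac{\kappa_{\mathcal L}s^2}{2|I|}\le\max\Big\{\frac32w+\bar g^2w^2,\ 16\bar g^2w^2\Big\}\le\max\Big\{\frac32\Phi s+\bar g^2\Phi^2s^2,\ 16\bar g^2\Phi^2s^2\Big\}.$$

We may assume $s>0$. By the hypothesis on $\kappa_{\mathcal L}$, the second entry of the last maximum is strictly smaller than the left side. So the first entry bounds the left side, and

$$\big(\kappa_{\mathcal L}-2\bar g^2|I|\Phi^2\big)s\le3|I|\Phi.$$

The same hypothesis gives $\kappa_{\mathcal L}-2\bar g^2|I|\Phi^2>\frac{15}{16}\kappa_{\mathcal L}$, and both claimed inequalities follow. ∎
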